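\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Em}{\overline{\epsilon_m}}
\newcommand{\Ew}{\overline{\epsilon_w}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\journal{ }

\begin{document}

\begin{frontmatter}
\title{Sharp Energy Bounds in the Stable Marriage Problem: I.I.D.\ Agents with an Arbitrary Preference Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shi, Kong, Chen, Yuan and Wu computed the average rank of a partner, or energy, when $N$ men and $M$ women with uniformly random wish lists are matched by the Gale--Shapley algorithm. We determine how far other preference distributions can lower these energies. We assume only that lists are strict and complete and that the men are i.i.d., a man being described by his own list together with the scores that the women give him. If $N\le(1-\delta)M$, the expected total energy of men in any stable matching is at least the formula for uniform lists minus a constant depending only on $\delta$. For every $N$, as $M\to\infty$, we find the least expected energy of men up to a factor $1+o(1)$. It is $\ln M$ when $|N-M|$ is bounded, and one model attains the bound for both sexes at once. This extends Yao's theorem on uniform hashing to stable matchings and to full load. When $N/M$ has a positive finite limit, we also find the asymptotic optimum for bounded increasing concave functions of the rank, and for college admissions with a fixed common quota and a positive fraction of spare seats.
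\end{abstract}
\end{frontmatter}

\section{Introduction}

In the Stable Marriage Problem, $N$ men and $M$ women rank each other, and they must be paired so that no man and woman would both rather be together. Gale and Shapley \cite{GS} showed that a sequence of proposals always finds such a matching, and that the same procedure assigns students to colleges. The usual measure of the outcome is the position of one's partner in one's wish list, which physicists call the energy.

Uniformly random lists are well understood. With equal numbers, the proposing side has average energy about $\ln N$ and the other side about $N/\ln N$ \cite{Wilson,Knuth,Pittel89,Omero}. With unequal numbers the shorter side has the advantage, whoever proposes \cite{AKL,Pittel19}. Shi, Kong, Chen, Yuan and Wu \cite{Shi} gave mean-field formulas for all $N$ and $M$, charging a single person one more than the length of his or her list. For $M>N$ their value for the total energy of men is
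\begin{equation}\label{eq:L}
L_{N,M}=\sum_{K=0}^{N-1}\frac{M}{M-K}=M(H_M-H_{M-N}),
\end{equation}
where $H_n=1+\frac12+\dots+\frac1n$. They find that the two average energies have product about $N$, and that one woman too few moves the men to about $N/\ln N$. They end by remarking that correlated lists weaken this instability.

Many non-uniform models have been examined one at a time. They include beauty and distance \cite{CC}, tiers \cite{Tiers}, logit scores \cite{ABZ}, Mallows lists \cite{Wang} and mutual attraction \cite{ADS}. For Poisson points in $\mathbb R^d$ that prefer nearby partners, the $d$-th moment of the matching distance is infinite \cite{HPPS}.

The closest result for arbitrary distributions comes from hashing. If all women share one ranking, independent of the men's lists, then the Gale--Shapley algorithm is insertion into an open-address hash table \cite{Knuth}. Yao \cite{Yao}, settling the asymptotic form of a conjecture of Ullman \cite{Ullman}, proved that for a fixed ratio $\alpha=N/M<1$ every distribution of lists then gives energy at least $\frac1\alpha\ln\frac1{1-\alpha}-o(1)$. In that setting the men can be processed so that none is ever displaced. Schemes outside Yao's model can do much better \cite{FKK}. In a general marriage market men are displaced all the time. A woman's opinion of a man may also depend on his whole list, so that she tends to release the suitors who have good prospects elsewhere.

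Here we ask how low the energy can be when all such dependence is allowed. We keep only the assumption that the men are drawn independently from one population, with strict and complete lists. All our results concern expected values.

Theorem~\ref{thm:short} shows that if $N\le(1-\delta)M$, no distribution improves on \eqref{eq:L} by more than a constant \emph{in total}, and that $N=M$ forces an average energy of at least $\ln M-\ln\ln M-O(1)$. It contains Yao's theorem. It also covers hash tables that move keys according to priorities, such as Robin Hood hashing \cite{CLM} and the tables of \cite{BG}, as long as the keys, with their probe sequences and priorities, are i.i.d. Theorem~\ref{thm:all} gives the least energy for all $N$, as $M\to\infty$, up to a factor $1+o(1)$. In particular, for nearly equal numbers the product $N$ of \cite{Shi} can be lowered to $\ln^2N$, and no further if both sexes are sampled. Theorems~\ref{thm:concave} and~\ref{thm:college} treat other definitions of energy and college admissions when $N/M$ converges.

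\section{Method}

\subsection{The model}

Fix women $1,\dots,M$. The \emph{type} of a man consists of his wish list, which is an ordering of all the women, and of $M$ real scores. Woman $j$ prefers the man whose $j$-th score is lower. In a \emph{sampled market} the types of the $N$ men are independent with a common law $P$. We require each score to have no atoms, so that ties have probability zero. The joint law of the list and the scores is otherwise arbitrary, and it may depend on $N$ and $M$.

Our lower bounds are uniform in $P$, so they also hold if $P$ is first chosen at random. This includes every \emph{attribute model}, by which we mean the following. Man $i$ evaluates woman $j$ by $f(u_i,v_j,\xi_{ij})$ and she evaluates him by $g(u_i,v_j,\xi_{ij})$. Here $(u_i)$, $(v_j)$ and $(\xi_{ij})$ are independent i.i.d.\ families, and $f,g$ are any measurable functions that almost surely produce no ties. Given $(v_j)$ the men form a sampled market, and given $(u_i)$ so do the women.

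As in \cite{Shi}, the energy $\epsilon_i$ of man $i$ is the position of his wife in his list, or $M+1$ if he is single. A single woman has energy $N+1$. We write $\Em$ and $\Ew$ for the expected average energies of the two sexes.

In the Gale--Shapley algorithm a free man proposes to the next woman in his list, and each woman keeps her best suitor so far. The proposals made do not depend on the order in which the men move, and each man gets the best outcome that he has in any stable matching \cite{GS,MW}. It therefore suffices to prove lower bounds for this algorithm. By letting newcomers move last, we obtain the property on which everything rests.
\begin{quote}
\emph{Monotonicity.} Every proposal made in a market is still made after more men join it. In particular, no man's energy decreases.
\end{quote}

\subsection{The chance of receiving no proposal}

With uniform lists, a woman who expects $\lambda$ proposals receives none with probability about $e^{-\lambda}$. We show that no sampled market spreads its proposals much more evenly than this.

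A \emph{marking rule} selects some members of each finite population of types. It must be measurable and independent of the order of the members, and a marked member must stay marked when others are added. The rule may be random, independently of the types.

\begin{lemma}\label{lem:mark}
Fix a marking rule and $n\ge1$. Let $p$ be the probability that a given one of $n+1$ i.i.d.\ men is marked. Let $g_m$ be the probability that a population of $m$ i.i.d.\ men has no marked member, with $g_m=1$ for $m\le0$. There is a random integer $\zeta\ge0$ such that
\[
(1-p)^n\le \E\, g_{n-\zeta}\qquad\text{and}\qquad \E\zeta\le 3np+4 .
\]
\end{lemma}

For a Poisson number of men, an inequality of this kind follows from Harris's correlation inequality \cite{Harris}. A Poisson population fluctuates by $\sqrt n$, however, and this would hide both small imbalances and small errors. We argue directly, by deleting the marked men and then reversing the deletion.

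\begin{proof}
We may assume $p<1$. Given the rule and a population $A$, let $r(A)$ be the probability that a fresh man is marked when he is added to $A$. Then $r(A)$ increases with $A$. If $A_n$ consists of $n$ i.i.d.\ men, then $\E r(A_n)=p$.

\emph{Step 1: a tangent line.} Put $p_*=p+(1-p)/n$ and $\rho=np+1$, so that $np_*\le\rho$. The tangent at $p$ to the convex function $(1-x)^n$ is negative for $x>p_*$. On $[0,1]$ it therefore lies below $(1-x)^n\one\{x\le p_*\}$, and so
\begin{equation}\label{eq:tangent}
(1-p)^n\le \E W,\qquad W=(1-r(A_n))^n\,\one\{r(A_n)\le p_*\}.
\end{equation}

\emph{Step 2: deletion.} Start from $A_n$. For $t=n,n-1,\dots,1$, delete man $t$ if he is marked in the current population. Let $D$ be the set of deleted indices and $S$ the set of survivors. When man $t$ is examined, the population is $S\cup(D\cap[1,t])$. Each survivor was unmarked in a population containing $S$, so the population $S$ has no marked member.

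\emph{Step 3: admission.} Take $2n$ i.i.d.\ men: residents $a_1,\dots,a_n$ and candidates $c_1,\dots,c_n$. For each $m\in\{0,\dots,n\}$ make the following run. Start from $\{a_1,\dots,a_m\}$. For $t=1,\dots,n$, admit $c_t$ if he is marked when added to the current population, and otherwise discard him. Let $B_m$ be the set of admitted indices.

By induction on $t$, the population of run $m$ is always contained in that of run $m+1$. Hence $B_m\subseteq B_{m+1}$, and $m+|B_m|$ is strictly increasing in $m$. For $0\le z\le n$, let $\mathcal E_z$ be the event that $|B_{n-z}|=z$ and the final population of run $n-z$ has $r\le p_*$. At most one run ends with exactly $n$ men, so the events $\mathcal E_z$ are disjoint. Let $\mathcal G_m$ be the event that $\{a_1,\dots,a_m\}$ has no marked member.

\emph{Step 4: admission reverses deletion.} Fix $D_0\subseteq\{1,\dots,n\}$ of size $z$. Realize $A_n$ by taking man $t$ to be $c_t$ for $t\in D_0$, and the other men, in order, to be $a_1,\dots,a_{n-z}$. Condition on the rule and on these $n$ types, and suppose that $D=D_0$ and $r(A_n)\le p_*$.

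By Step 2, $\mathcal G_{n-z}$ holds, and each $c_t$ with $t\in D_0$ is marked in $S\cup(D_0\cap[1,t])$. Thus $B_{n-z}=D_0$ provided that each $c_t$ with $t\notin D_0$ is unmarked when added to $S\cup(D_0\cap[1,t])$. These remaining candidates are independent, and each is being added to a subset of $A_n$. The probability that all are unmarked is therefore at least $(1-r(A_n))^n$. In that case the run ends with $A_n$, so $\mathcal E_z$ holds. We have shown that
\[
\E\big[W\one\{D=D_0\}\big]\le
\Prob\big(\mathcal E_z\cap\mathcal G_{n-z}\cap\{B_{n-z}=D_0\}\big).
\]
Summing over $D_0$ and using \eqref{eq:tangent},
\begin{equation}\label{eq:reverse}
(1-p)^n\le\sum_{z=0}^n\Prob(\mathcal E_z\cap\mathcal G_{n-z}).
\end{equation}

\emph{Step 5: few candidates are admitted.} Condition on the rule and the residents. They determine the least $\sigma\ge0$ for which $\mathcal G_{n-\sigma}$ holds, and $\mathcal G_{n-z}$ holds exactly when $z\ge\sigma$. On $\mathcal E_z$, each admitted candidate joins a population with $r\le p_*$. Fixing the $z$ admitted indices and revealing those candidates in order, we see that the conditional probability of $\mathcal E_z$ is at most $\binom nz p_*^z\le\rho^z/z!$. Since the $\mathcal E_z$ are disjoint, the conditional value of the sum in \eqref{eq:reverse} is at most
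\[
\min\Big\{1,\sum_{z\ge\sigma}\frac{\rho^z}{z!}\Big\}\le\min\{1,e^{e\rho-\sigma}\}.
\]
Let $\zeta$ be independent of everything else, with $\Prob(\zeta\ge i)=\min\{1,e^{e\rho-i}\}$ for integers $i\ge0$. Then \eqref{eq:reverse} gives $(1-p)^n\le\Prob(\sigma\le\zeta)=\E g_{n-\zeta}$. Finally,
\[
\E\zeta\le\int_0^\infty\min\{1,e^{e\rho-x}\}\,dx=e\rho+1\le3np+4. \qedhere
\]
\end{proof}

For the Gale--Shapley matching of a sampled market, put
\[
T_d=\E\min(\epsilon_1,d),\qquad s_d=\Prob(\epsilon_1\le d).
\]

\begin{lemma}\label{lem:master}
In every sampled market with $N\ge2$, and for $1\le d\le M$,
\begin{equation}\label{eq:master}
\Big(1-\frac{T_d}{M}\Big)^{N-1}\le 1-\frac{s_d}{M}\Big(N-5-\frac{3NT_d}{M}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Choose a woman $J$ uniformly at random. Mark a man if he proposes to $J$ and she is among the first $d$ women in his list. By monotonicity this is a marking rule. Man $i$ proposes to exactly $\min(\epsilon_i,d)$ of his first $d$ women, so with $n=N-1$ we have $p=T_d/M$.

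In a market of $m\le N$ men, monotonicity shows that each man marries one of his first $d$ women with probability at least $s_d$. If $J$ is the wife of such a man, somebody is marked. Hence $g_m\le1-ms_d/M$, and this is also true for $m\le0$. Now apply Lemma~\ref{lem:mark}.
\end{proof}

\section{Result and Discussion}

\subsection{Matching for $M\ge N$}

\subsubsection*{(a) The total energy of men}

\begin{theorem}\label{thm:short}
Let $1\le N\le M$, $k=M-N$ and $h=H_M-H_k$, so that $L_{N,M}=Mh$. In every sampled market, and for any choice of stable matching,
\begin{equation}\label{eq:short}
N\Em\ \ge\ L_{N,M}-M\Delta,\qquad
\Delta=\ln\Big(1+\frac{3h+4}{k+1}\Big)+\frac2{k+1}.
\end{equation}
In particular, if $N\le(1-\delta)M$ with $0<\delta<1$, then
\begin{equation}\label{eq:const}
N\Em\ \ge\ L_{N,M}-\frac{6+3\ln(1/\delta)}{\delta},
\end{equation}
and if $N=M$, then $\Em\ge\ln M-\ln\ln M-O(1)$.
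\end{theorem}

\begin{proof}
Put $\lambda=N\Em/M$. We must show that $\lambda\ge h-\Delta$. If $N=1$ then $\lambda=h$, so we may assume $N\ge2$ and $\lambda<h$. All men marry, so $s_M=1$ and $T_M=\Em$. Lemma~\ref{lem:master} with $d=M$ gives
\[
\Big(1-\frac\lambda N\Big)^N\le\frac{k+5+3\lambda}{M}\le e^{-\Lambda},
\qquad\text{where }\Lambda=\ln\frac{M}{k+5+3h}.
\]
Comparing the harmonic sum with an integral,
\begin{equation}\label{eq:h}
\ln\frac{M}{k+1}\le h\le\ln\frac M{k+1}+\frac1{k+1},
\end{equation}
and in particular $\Lambda\le h$. By the Cauchy--Schwarz inequality,
\[
h^2\le N\sum_{i>k}i^{-2}\le \frac{2N}{k+1}.
\]
If $\Lambda\ge0$, it follows that
\[
\lambda\ge N(1-e^{-\Lambda/N})\ge\Lambda-\frac{\Lambda^2}{2N}\ge\Lambda-\frac1{k+1}.
\]
If $\Lambda<0$, the resulting bound is trivial. The upper bound in \eqref{eq:h} says that $\Lambda-\frac1{k+1}\ge h-\Delta$, which proves \eqref{eq:short}.

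For \eqref{eq:const}, use $\Delta\le(3h+6)/(k+1)$, $k\ge\delta M$ and $h\le\ln(M/k)\le\ln(1/\delta)$. For $N=M$, put $k=0$ and $h=H_M$.
\end{proof}

\subsubsection*{(b) The size of the error}

A constant must be subtracted in \eqref{eq:const}. Let the lists be uniform, and let all women share one independent random ranking. The men then choose in turn. A man who finds $K$ women taken has expected energy $(M+1)/(M-K+1)$. As $M\to\infty$ with $N/M\to1-\delta$,
\[
L_{N,M}-N\Em=\sum_{K=0}^{N-1}\frac{K}{(M-K)(M-K+1)}\longrightarrow\frac1\delta-1-\ln\frac1\delta>0 .
\]
So for fixed $\delta$ the largest possible saving on \eqref{eq:L} is $\Theta(1)$ proposals out of $\Theta(M)$. As $\delta\to0$, the constant in \eqref{eq:const} is optimal up to a factor $O(\ln(1/\delta))$.

\subsection{Matching for any $M$ and $N$}

When men are the longer side, uniform lists on both sides are far from the best. Define
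\[
F(N,M)=\begin{cases}
\dfrac MN\,(H_M-H_{M-N}), & N\le M,\\[2ex]
\dfrac{MH_M+(N-M)(M+1)}{N}, & N>M.
\end{cases}
\]
In the \emph{mutual attraction model}, each man--woman pair has an independent exponential cost of mean one, and everybody prefers partners of lower cost. This is an attribute model. For equal numbers it is studied in \cite{ADS}.

\begin{theorem}\label{thm:all}
\textup{(a)} As $M\to\infty$, uniformly over $N\ge1$, sampled markets and choices of stable matching,
\[
\Em\ \ge\ \Big(1-O\Big(\frac{\ln\ln M}{\ln M}\Big)\Big)F(N,M).
\]
\textup{(b)} For all $N$ and $M$, the unique stable matching of the mutual attraction model has $\Em\le F(N,M)$ and $\Ew\le F(M,N)$.
\end{theorem}

\subsubsection*{(a) Proof of the lower bound}

First let $N\le M$, and keep the notation of Theorem~\ref{thm:short}. If $N\le\sqrt M$, then $F(N,M)=1+O(M^{-1/2})$ while $\Em\ge1$. Otherwise we use $\Em\ge(1-\Delta/h)F(N,M)$. If $k\le\sqrt M$, then $h=\Theta(\ln M)$ by \eqref{eq:h}, and $\Delta=O(\ln\ln M)$. If both $N$ and $k$ exceed $\sqrt M$, then $Nk\ge M^{3/2}/2$. Since $h\ge N/M$, in this case
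\[
\frac\Delta h\le\frac3k+\frac{6M}{Nk}=O(M^{-1/2}).
\]

Now let $N>M$. We have to show that the cost of the singles comes on top of a cost of about $M\ln M$. Take $d=\lceil M/\ln M\rceil$, and let $T$ and $s$ be the values of $T_d$ and $s_d$ in the market formed by the first $M$ men. We have $T\ge1$ and $1-s\le T/d$, so Lemma~\ref{lem:master} gives
\[
\Big(1-\frac TM\Big)^{M-1}\le 1-s+\frac{5+3T}{M}\le\frac{9T}{d}.
\]
If $T\le\ln M$ and $M$ is large, the left side is at least $e^{-T}/2$, and therefore $e^{-T}\le18\ln^2M/M$. So in all cases $T\ge\ln M-2\ln\ln M-3$.

In the full market exactly $N-M$ men are single, and hence
\[
\sum_{i=1}^N\epsilon_i\ \ge\ \sum_{i=1}^M\min(\epsilon_i,d)+(N-M)(M+1-d).
\]
By monotonicity the sum on the right has expectation at least $MT$. Thus
\[
N\Em\ge M(\ln M-2\ln\ln M-3)+(N-M)M\Big(1-\frac1{\ln M}\Big).
\]
Comparing the two terms with those of $NF(N,M)$ proves (a). \qed

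\subsubsection*{(b) Proof of the upper bound}

The cheapest pair is married in every stable matching. Removing it and repeating shows that the stable matching is unique and is found as follows. Regard the cost of each pair as the time at which its clock rings. When a clock rings and both of its people are single, they marry.

We adapt the coupon collector argument of \cite{Wilson}. The energy of a married man is the number of his clocks that ring up to and including his wedding. So the total energy of married men is at most the number of rings of clocks belonging to currently single men, counted until $\min(N,M)$ couples have formed.

Suppose that there are $K$ couples. Each single man has at most $M$ clocks that have not rung, and these include all $M-K$ clocks that join him to single women. By the memoryless property, the next counted ring produces a wedding with conditional probability at least $(M-K)/M$. The expected number of counted rings at this stage is therefore at most $M/(M-K)$. Summing over $K<\min(N,M)$, and adding $M+1$ for each man left single, gives $N\Em\le NF(N,M)$. The model is symmetric, so $\Ew\le F(M,N)$. \qed

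\medskip
In an attribute model, part (a) applies to each sex. Hence, as $\min(N,M)\to\infty$, mutual attraction asymptotically minimizes both energies at once among all attribute models. If $|N-M|=o(\ln N)$, the least value of $\Em\cdot\Ew$ is $(1+o(1))\ln^2N$. With one extra man, the men's energy of about $M/\ln M$ under uniform lists can be reduced to $(1+o(1))\ln M$ and no further, while the women's energy cannot be reduced to first order.

\subsection{Other definitions of energy}

Shi et al.\ note that the value $M+1$ for a single man is only one of several reasonable conventions. One may instead cap the energy, or average over married men only. Lemma~\ref{lem:master} is sharp for these definitions too.

In the \emph{reciprocal model}, the men's lists are uniform, and each woman prefers the men who place her higher. Precisely, the $j$-th score of a man is the position of woman $j$ in his list plus an independent uniform variable on $(0,1)$. The Gale--Shapley algorithm then coincides with immediate acceptance, also called the Boston mechanism, whose behaviour under uniform lists is studied in \cite{PW,Ortega}. What is new below is the lower bound.

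\begin{theorem}\label{thm:concave}
Let $M\to\infty$ and $N/M\to\alpha\in(0,\infty)$. Define
\[
x_0=0,\qquad x_{d+1}=x_d+\alpha-1+e^{-x_d}.
\]
For any sequence of sampled markets and any choice of stable matchings:
\begin{enumerate}
\item[\textup{(a)}] for each fixed $d\ge1$, the expected average of $\min(\epsilon_i,d)$ is at least $x_d/\alpha-o(1)$;
\item[\textup{(b)}] if $\alpha>1$, the expected average energy of married men is at least $\sum_{t\ge0}e^{-x_t}-o(1)$.
\end{enumerate}
The Gale--Shapley matching of the reciprocal model attains all these bounds in the limit.
\end{theorem}

\begin{proof}
(a) Since $0\le T_d\le d$, any subsequence has a further subsequence along which $\alpha T_d$ tends to a limit $y_d\ge0$ for every $d$. Here $y_1=\alpha=x_1$. We have $s_d=1-(T_{d+1}-T_d)$, so for $d\ge1$ the limit of \eqref{eq:master} is
\[
e^{-y_d}\le1-\alpha+y_{d+1}-y_d .
\]
The map $x\mapsto x+\alpha-1+e^{-x}$ is positive and increasing on $[0,\infty)$. By induction, $y_d\ge x_d$ for all $d$.

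(b) There are $M$ married men, and for $d\le M$ their total energy is at least $\sum_i\min(\epsilon_i,d)-(N-M)d$. By (a), the lower limit of their expected average energy is at least
\[
x_d-(\alpha-1)d=\sum_{t<d}e^{-x_t}.
\]
Now let $d\to\infty$.

In the reciprocal model, let all free men propose together in rounds. By induction, in round $t$ they propose to their $t$-th choices and displace nobody accepted in an earlier round. Let $V_t$ be the number of free women after $t$ rounds, so that $N-M+V_t$ men are free. Given the past, each free man proposes independently and uniformly to one of $M-t$ women, and these include all the free women. Hence
\begin{equation}\label{eq:rounds}
\E[V_{t+1}\mid\text{past}]=V_t\Big(1-\frac1{M-t}\Big)^{N-M+V_t}.
\end{equation}
The events that two given women stay free are negatively correlated, so the conditional variance is at most $M$. By induction, $V_t/M\to e^{-x_t}$ in probability for each fixed $t$. Counting the proposals in the first $d$ rounds,
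\[
\frac{NT_d}{M}=\sum_{t<d}\frac{N-M+\E V_t}{M}\longrightarrow\sum_{t<d}(\alpha-1+e^{-x_t})=x_d .
\]
If $\alpha>1$, the total energy of married men is $\sum_{t<M}V_t$. By \eqref{eq:rounds}, $\E V_t/M\le e^{-t(N-M)/M}$. Dominated convergence gives equality in (b).
\end{proof}

Let $\varphi$ be a bounded, increasing and concave function on the positive integers. Then
\[
\varphi(x)=\varphi(1)+\sum_{d\ge2}b_d\,(\min(x,d)-1),\qquad b_d=2\varphi(d)-\varphi(d-1)-\varphi(d+1)\ge0 .
\]
The series converges uniformly, because $\sum_d b_d(d-1)=\sup\varphi-\varphi(1)$. So under the assumptions of Theorem~\ref{thm:concave}, the reciprocal model asymptotically minimizes the expected average of $\varphi(\epsilon_i)$ for every such $\varphi$ at once.

\subsection{College admissions}

Finally, replace the women by $M$ colleges with $q$ seats each, and the men by $N\le qM$ students with i.i.d.\ types. Each college holds its best $q$ applicants. The algorithm still gives every student his best stable outcome \cite{GS}, and monotonicity holds as before. Put
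\[
f(x)=\max(q-x,0),\qquad \chi(\lambda)=\E f(\Poi(\lambda)),
\]
where $\Poi(\lambda)$ is a Poisson variable of mean $\lambda$. Since $\chi'(\lambda)=-\Prob(\Poi(\lambda)<q)$, the function $\chi$ is convex and decreases strictly from $q$ to $0$.

\begin{theorem}\label{thm:college}
Fix $q\ge1$, and let $M\to\infty$ with $N/M\to\alpha\in(0,q)$. Define $\lambda_*$ by $\chi(\lambda_*)=q-\alpha$. For any sequence of sampled markets and any choice of stable assignments, the expected average energy of students is at least $\lambda_*/\alpha-o(1)$. The student-proposing algorithm attains this bound in the limit when lists are uniform and independent of the scores.
\end{theorem}

The proof uses a Poisson interpolation in the spirit of the Stein--Chen method \cite{BHJ}. It replaces the convex comparison of positively associated sums with independent ones \cite{DDR}, which does not apply directly when the population size is fixed.

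\begin{proof}
Choose a college uniformly at random and mark the students who apply to it. Let $A_m$ consist of the first $m$ students, and let $Z_m$ be the number marked in $A_m$. With $r$ as in the proof of Lemma~\ref{lem:mark}, put $R_m=(m+1)r(A_m)$. Both $Z_m$ and $R_m$ increase with $m$, and
\[
\lambda:=\E R_{N-1}=\E Z_N=N\Em/M .
\]
For $u\in[0,1]$, let $Y=\Bin(z,u)+\Poi((1-u)R)$, with independent summands, and define
\[
\phi_u(z,R)=\E f(Y),\qquad\psi_u(z,R)=\E[f(Y+1)-f(Y)].
\]
The function $\psi_u$ takes values in $[-1,0]$. It increases in both arguments because $f$ is convex. Differentiation gives
\[
\partial_u\phi_u(z,R)=z\,\psi_u(z-1,R)-R\,\psi_u(z,R),
\]
where the first term is zero for $z=0$. Put $\Psi_m(u)=\E[R_m\psi_u(Z_m,R_m)]$, so that $-\lambda\le\Psi_m(u)\le0$ for $m<N$.

Let $I_m$ be the indicator that student $m$ is marked in $A_m$. If $I_m=1$, then $Z_m-1\ge Z_{m-1}$. By symmetry among the students,
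\begin{align*}
\E[Z_m\psi_u(Z_m-1,R_m)]&=m\,\E[I_m\psi_u(Z_m-1,R_m)]\\
&\ge m\,\E[I_m\psi_u(Z_{m-1},R_{m-1})]=\Psi_{m-1}(u).
\end{align*}
Integrating the derivative over $u$, we obtain
\[
\E f(Z_m)-\E\chi(R_m)\ge\int_0^1\big(\Psi_{m-1}(u)-\Psi_m(u)\big)\,du .
\]
Here $\E f(Z_m)=q-m/M$ is the mean number of empty seats per college. For $m<N$, Jensen's inequality gives $\E\chi(R_m)\ge\chi(\lambda)$. Average over the $w=\lfloor\sqrt M\rfloor$ values $m=N-w,\dots,N-1$. The right side telescopes, and we get
\[
\chi(\lambda)\le q-\frac{N-w}{M}+\frac\lambda w .
\]
Every finite limit point of $\lambda$ is therefore at least $\lambda_*$. This proves the lower bound.

For uniform lists, generate the applications by independent uniform draws, skipping a college that the student has already tried. Such a college is full. So at all times the number of occupied seats is $\sum_j\min(q,n_j)$, where $n_j$ counts the draws of college $j$, skipped or not. The total energy is at most the number $\tau$ of draws at which this sum reaches $N$.

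After $\lfloor xM\rfloor$ independent draws, the sum has mean $(q-\chi(x)+o(1))M$. Its variance is $O(M)$, since changing one draw changes it by at most one. Hence $\tau/M\to\lambda_*$ in probability. Until time $\tau$, each draw fills a seat with probability at least $1-N/(qM)$. So $\tau$ is dominated by a sum of $N$ independent geometric variables of bounded mean, and $\tau/M$ is uniformly integrable. Thus $\E\tau/N\to\lambda_*/\alpha$.
\end{proof}

\section{Conclusion}

Formula \eqref{eq:L} was derived in \cite{Shi} for uniform wish lists. We have shown that it bounds the expected total energy of the shorter side from below whenever that side is i.i.d., up to an error that stays bounded if a fixed fraction of the other side remains single. The energy of the longer side can be lowered a great deal, to the value $F(N,M)$ and asymptotically no further.

The sampling assumption cannot simply be dropped. If $N\le M$ and the men are given distinct first choices, every man has energy one. Stability, on the other hand, entered only through monotonicity. Reading ``proposes to $j$'' as ``likes $j$ at least as much as his outcome'', the lower bounds of Theorems~\ref{thm:short}--\ref{thm:concave} hold for every rule that treats men symmetrically, forms $\min(N,M)$ couples, and never makes a man better off when another man joins.

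We have not determined the second-order term for equal numbers. There the least expected energy lies between $\ln M-\ln\ln M-O(1)$ and $H_M$, and it remains open whether the term $\ln\ln M$ can be removed.

\end{document}
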